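# Estimation from Pairwise Comparisons: Exact Minimax Constants and the Limits of the Trace Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $d$ quality scores from $n$ noisy pairwise comparisons, in a class of models containing the Bradley–Terry–Luce (BTL) and Thurstone models. Shah et al. (2015) gave bounds on the Euclidean minimax risk that can differ by a factor of order $d$. They conjectured that the true order is $\operatorname{tr}(L^\dagger)/n$, where $L$ is the scaled Laplacian of the comparison graph. We prove the conjecture for every graph with $n\lambda_2(L)\gtrsim1$, a weaker condition than the one in their theorem. When $n\lambda_2(L)\to\infty$, however slowly, we determine the risk up to a factor $1+o(1)$. Without a condition on the design, the conjecture fails by a power of $d$ in both the BTL and Thurstone models. Finally, if each compared pair is compared at least $C\log d$ times, ordinal and cardinal measurements have the same minimax risk up to constants on every graph.

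## 1 Introduction

Tournaments, consumer surveys and crowdsourced evaluations all record which of two items was preferred. A standard model gives each item a latent score and lets the probability of each outcome depend on a difference of scores. How accurately the scores can be recovered depends on which pairs were compared.

If the differences are observed with Gaussian noise, least squares has risk proportional to $\operatorname{tr}(L^\dagger)/n$. For binary outcomes, Theorem 2 of Shah et al. (2015) bounds the squared Euclidean minimax risk $\mathfrak M$ by

$$\frac1n\max\Big\{d^2,\ \max_{d'}\sum_{i=\lfloor0.99d'\rfloor}^{d'}\frac1{\lambda_i(L)}\Big\}\ \lesssim\ \mathfrak M\ \lesssim\ \frac{d}{n\lambda_2(L)},\tag{1}$$

where the lower bound assumes $n\gtrsim\operatorname{tr}(L^\dagger)$. Their Section 3.2 conjectures that $\mathfrak M\asymp\operatorname{tr}(L^\dagger)/n$. This paper closes the gap in (1) and shows where the conjecture breaks down. Throughout, we write

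$$\tau=\operatorname{tr}(L^\dagger)/n,\qquad\lambda=n\lambda_2(L).$$

### 1.1 Some past work

Hajek et al. (2014) gave a Cramér–Rao bound of order $\tau$ for unbiased estimators. Lee and Courtade (2021) proved minimax lower bounds confirming one direction of the conjecture. We therefore claim no novelty for lower bounds of order $\tau$, only for the sharp constant.

The closest upper bounds concern the BTL model.

- Hendrickx et al. (2019, 2020) identified effective resistance as the governing quantity. They found the minimax rate, up to constants, when the number of comparisons per edge is large.
- Chen (2023) bounded the errors of score differences by effective resistances, up to logarithms and a remainder, under a compatibility condition on the graph.
- Yang and Ma (2026) proved an $\ell_\infty$ bound of order $\lambda^{-1/2}\log^{3/2}d$ when $\lambda\gtrsim\log d$.
- Han et al. (2026) proved pairwise bounds when $\lambda\gg\log^2d$, together with asymptotic normality under a further condition. Summed over pairs, their bounds give a squared Euclidean error of order $\tau\log d+d\lambda^{-2}\log^4d$.

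These bounds can be far from $\tau$. Join two cliques by a perfect matching and compare each edge $k$ times, so that $\lambda=2k$ and $\tau\asymp1/k$. The upper bound in (1) is $d/k$. The bound of Han et al. requires $k\gg\log^2d$ and contains the term $dk^{-2}\log^4d$. We obtain the order $1/k$ for every $k\ge1$.

Our proofs draw on several earlier ideas. Comparing the minimizer of a surrogate likelihood with one Newton-type step from the truth is also the strategy of Han et al. (2026). Relaxing the box constraint on the likelihood was proposed by Wang et al. (2019). Our counterexamples use the incidental parameter phenomenon of Neyman and Scott (1948), and the Thurstone example follows the spirit of the non-identification argument of Chamberlain (2010). Our reduction to cardinal data uses the coin simulation theorem of Nacu and Peres (2005) and a Poisson acceptance step like that of Dughmi et al. (2017). Aiyer and Shao (2026) use polynomial approximation of the logit to debias repeated comparisons in a different ranking problem.

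### 1.2 Our contributions

We address three questions.

- **What is the minimax risk on a given graph?**
  - It is of order $\tau$ whenever $\lambda\gtrsim1$. It equals the worst-case Cramér–Rao bound up to a factor $1+O(\lambda^{-1/3})$, uniformly in the dimension and the graph. Theorem 1 treats all quadratic losses.
- **Can the condition on $\lambda$ be removed?**
  - No. Our general upper bound is $\tau(1+1/\lambda)$, and Theorem 3 shows that the Thurstone model attains it. The BTL risk can also exceed $\tau$ by a power of $d$.
- **When are comparisons as informative as numerical differences?**
  - Theorem 4 shows that $C\log d$ repetitions per compared pair suffice on every graph. Theorem 3 shows that $(\log d)^{1/2-o(1)}$ repetitions need not.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $P=I-\mathbf 1\mathbf 1^T/d$, and $\|v\|_Q^2=v^TQv$. A dagger denotes the pseudoinverse, $\preceq$ the semidefinite order, and $\circ$ the entrywise product.

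## 2 Problem formulation

### 2.1 Generative models for ranking

The score vector $w^*$ lies in

$$\mathcal W_B=\{w\in\mathbb R^d:\ \langle\mathbf 1,w\rangle=0,\ \|w\|_\infty\le B\},\qquad d\ge2.$$

Comparison $i\in[n]$ involves two items $a_i,b_i$, and we put $x_i=e_{a_i}-e_{b_i}$. The outcomes $y_i\in\{-1,1\}$ are independent, with

$$\mathbb P[y_i=1]=F(\langle x_i,w^*\rangle),\qquad F(-t)=1-F(t).$$

We have set the noise level $\sigma$ to one. For general $\sigma$, replace $B$ by $B/\sigma$ and multiply all risks by $\sigma^2$.

On $[-2B,2B]$ we assume that $0<F<1$, that $(-\log F)''\ge\gamma>0$, and that $F$ is $C^3$. The last condition is our only addition to the model of Shah et al. All three hold for the BTL model, where $F(t)=1/(1+e^{-t})$, and for the Thurstone model, where $F$ is the normal distribution function $\Phi$. Positive constants $c,C$ depend only on $F$ and $B$, and may change from line to line.

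In the *paired cardinal* model one instead observes $\langle x_i,w^*\rangle$ with independent $N(0,1)$ noise.

### 2.2 Fixed design and the graph Laplacian

The pairs are fixed in advance and form a connected graph. Put

$$A=nL=\sum_ix_ix_i^T,\qquad\text{so that}\quad\tau=\operatorname{tr}(A^\dagger),\quad\lambda=\lambda_2(A).$$

The Fisher information is the weighted Laplacian

$$\mathcal I(w)=\sum_iJ(\langle x_i,w\rangle)\,x_ix_i^T,\qquad J=\frac{(F')^2}{F(1-F)}.$$

For a nonzero $Q\succeq0$ with $Q\mathbf 1=0$, define

$$\mathfrak M(Q)=\inf_{\tilde w}\sup_{w^*\in\mathcal W_B}\mathbb E\|\tilde w-w^*\|_Q^2,\qquad V(Q)=\max_{w\in\mathcal W_B}\operatorname{tr}\big(Q\,\mathcal I(w)^\dagger\big).$$

The Euclidean case is $\mathfrak M=\mathfrak M(P)$ and $V=V(P)$. By (4) below, $V(Q)\asymp\operatorname{tr}(QA^\dagger)$. In particular $V\asymp\tau$.

## 3 Bounds on the minimax risk

### 3.1 Minimax risk under a general quadratic loss

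Let $\rho=-\log F$ on $[-2B,2B]$. Extend $\rho$ past each endpoint by its second-order Taylor polynomial at that endpoint. Our estimator is the unique solution of a convex program with no box constraint:

$$\hat w=\arg\min_{w\perp\mathbf 1}\mathcal L(w),\qquad\mathcal L(w)=\sum_i\rho\big(y_i\langle x_i,w\rangle\big).\tag{2}$$

**Theorem 1.** *For any connected design and any $Q$ as above, let*

$$\varepsilon=\tau\,\frac{\lambda_{\max}(QA^\dagger)}{\operatorname{tr}(QA^\dagger)}.$$

*(a) The minimax risk satisfies*

$$\mathfrak M(Q)\ \ge\ \frac{V(Q)}{1+C(\varepsilon^{1/3}+\varepsilon)}.$$

*(b) For every $w^*\in\mathcal W_B$, the estimator (2) satisfies*

$$\mathbb E\|\hat w-w^*\|_Q^2\ \le\ (1+C\sqrt\varepsilon)^2\operatorname{tr}\big(Q\,\mathcal I(w^*)^\dagger\big).$$

The proof is in Appendix A. Its main step shows that the nonlinear part of $\hat w-w^*$ has expected squared $A$-norm at most $C\tau$. This follows from a trace inequality for squared leverage scores and needs no entrywise control of $\hat w$, which is why no logarithm appears.

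The sample size condition of Shah et al. reads $\tau\lesssim1$. Since $\varepsilon\le\tau$, under that condition the single estimator (2) is rate optimal for all quadratic losses. For $Q=L$ we have $\varepsilon=\tau/(d-1)$. Thus the rate $d/n$ in their Theorem 1 holds under a sample size condition weaker by a factor of order $d$, and its exact constant is given by $V(L)$ when $\tau/d\to0$.

### 3.2 Minimax risk in the squared $\ell_2$-norm

For $Q=P$ we have $\varepsilon=1/\lambda$, which gives the following.

**Corollary 2.** *For every connected design,*

$$\frac{c\,\tau}{1+1/\lambda}\ \le\ \mathfrak M\ \le\ C\tau\,(1+1/\lambda).\tag{3}$$

*In particular, $\mathfrak M\asymp\operatorname{tr}(L^\dagger)/n$ whenever $n\lambda_2(L)\gtrsim1$. Moreover, $|\mathfrak M/V-1|\le C\lambda^{-1/3}$ whenever $\lambda\ge1$.*

Because $1/\lambda\le\tau$, this proves the conjecture throughout the regime of (1). It also applies to far smaller samples: on a bounded-degree expander it needs $n\gtrsim d$, whereas the lower bound in (1) needs $n\gtrsim d^2$. For arbitrarily small $\lambda$, the estimator (2) still attains the upper bound in (1); see (7).

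## 4 Role of graph topology

We next show that the factor $1+1/\lambda$ in the upper bound cannot be dropped. For $N\ge M$ and $\ell\ge2$, let $\mathcal G(N,M,\ell)$ consist of two cliques $U,U'$ of size $N$, joined by $M$ vertex-disjoint paths with $\ell$ edges each. It has $d=2N+M(\ell-1)$ vertices.

**Theorem 3.** *Let $k\ge1$, and suppose that every edge is compared $k$ times.*

*(a) In the Thurstone model on $\mathcal G(N,M,2)$ with $\sqrt N\le M\le N$,*

$$\mathfrak M\ge c_kd,\qquad\tau\le\frac{14M}k,\qquad\frac{kM}{7N}\le\lambda\le\frac{kM}N,$$

*where $c_k>0$ depends only on $k$ and $B$. Hence, for fixed $k$, these graphs satisfy $\mathfrak M\asymp\tau(1+1/\lambda)$.*

*(b) In the BTL model, for every integer $\ell\ge Ck\log(2k)$ there are $N,M$ such that $\mathcal G(N,M,\ell)$ satisfies*

$$\mathfrak M\ge e^{\ell/(8k)}\,\tau,\qquad\log d\le C\ell k\log(2k).$$

*In particular, $\mathfrak M\ge d^{\,c/(k^2\log2k)}\,\tau$.*

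The proof is in Appendix B. Take $M=\lceil\sqrt N\rceil$ in part (a). The conjectured risk is then $O(\sqrt d)$, but no estimator improves on the zero vector by more than a constant factor. The reason is that the unknown scores of the connecting items can conceal a shift between the cliques.

## 5 Cardinal versus ordinal measurements

Repetition removes this obstruction. Let $\mathfrak M_{\rm card}$ be the squared Euclidean minimax risk of the paired cardinal model, with the same design and the same set $\mathcal W_B$. Let $r=\max_jA^\dagger_{jj}$, which is at most the largest effective resistance between two items.

**Theorem 4.** *Suppose that $F$ is real analytic on $[-2B,2B]$, as in the BTL and Thurstone models. If every compared pair is compared at least $C\log d$ times, then*

$$c\,\mathfrak M_{\rm card}\le\mathfrak M\le C\,\mathfrak M_{\rm card},\qquad\text{and}\qquad\frac{c\,\tau}{1+r\log d}\le\mathfrak M\le C\tau.$$

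The proof is in Appendix C. There is no spectral assumption, and the numbers of repetitions may be unequal. Conversely, take $\ell\asymp k\log(2k)$ and $k\to\infty$ in Theorem 3(b). Since $\mathfrak M_{\rm card}\le\tau$, both upper bounds then fail for designs with $k\ge(\log d)^{1/2-o(1)}$ repetitions.

The table applies Corollary 2 and Theorem 4 to the graphs for which Shah et al. left a gap, using their standard spectra and resistances. Each edge is compared $k$ times. For the BTL model with large $k$, the orders agree with the resistance rates of Hendrickx et al.

| Graph | Range for $n\mathfrak M$ from (1) | Order of $n\mathfrak M$ | Valid for |
|---|---|---|---|
| Hypercube | $d^2$ to $d^2\log d$ | $d^2$ | $k\ge1$ |
| Barbell | $d^3$ to $d^4$ | $d^3$ | $k\ge C\log d$ |
| Square lattice | $d^2$ to $d^3$ | $d^2\log d$ | $k\ge C\log^2d$ |
| Path, cycle | $d^3$ to $d^4$ | $d^3$ | $k\ge Cd\log d$ |

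When $\lambda\to\infty$, the comparison becomes exact. With a fixed cardinal noise variance $\sigma_c^2$, the cardinal risk is $(1+o(1))\sigma_c^2\tau$. The upper bound is attained by least squares, and the lower bound is Appendix A.1 with $J\equiv\sigma_c^{-2}$. The two kinds of measurement therefore break even at $\sigma_c^2=V/\tau$. This ratio lies between $1/J(0)$ and $1/\min_{|t|\le2B}J(t)$. In the Thurstone model it tends to $\pi/2$ as $B\to0$.

## 6 Conclusions

The trace conjecture holds when $n\lambda_2(L)\gtrsim1$, and its upper bound holds on every graph after logarithmically many repetitions. It is false in general.

Several questions remain. We do not know the largest possible ratio $\mathfrak M/\tau$ in the BTL model. The number of repetitions needed in Theorem 4 is located only between $(\log d)^{1/2-o(1)}$ and $C\log d$. We have not tracked how the constants depend on $B$, and we make no claim about the box-constrained maximum likelihood estimator.

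## Appendix A. Proof of Theorem 1

By construction, $\rho''$ is Lipschitz on $\mathbb R$ and $\gamma\le\rho''\le\Gamma$ for a constant $\Gamma$. Let $|t|\le2B$, and let $y=\pm1$ with probabilities $F(\pm t)$. Since $F'$ is even and $F''$ is odd, direct computation gives

$$\mathbb E[y\rho'(yt)]=0,\qquad\mathbb E[\rho'(yt)^2]=\mathbb E[\rho''(yt)]=J(t).$$

Hence $\gamma\le J\le\Gamma$ on $[-2B,2B]$, and

$$\gamma A\preceq\mathcal I(w)\preceq\Gamma A\qquad\text{for all }w\in\mathcal W_B.\tag{4}$$

### A.1 Lower bound

We use the van Trees method (Gill and Levit, 1995). Choose $w_0$ attaining $V(Q)$, put $H=\mathcal I(w_0)$, and let $0<\delta\le B/2$. Draw $u\in\mathbb R^d$ with independent coordinates of density $\delta^{-1}\cos^2(\pi t/2\delta)$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$. Set

$$w(u)=(1-2\delta/B)\,w_0+Pu.$$

Then $w(u)\in\mathcal W_B$ and $\|w(u)-w_0\|_\infty\le4\delta$. As $J$ is Lipschitz and bounded below, $\mathcal I(w(u))\preceq(1+C\delta)H$.

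Let $S$ be the gradient in $u$ of the log joint density of $(u,y)$. For any estimator $\tilde w$,

$$\mathbb E[SS^T]\preceq(1+C\delta)H+\frac{\pi^2}{\delta^2}I,\qquad\mathbb E\big[(\tilde w-w(u))S^T\big]=P.$$

The second identity is integration by parts, using that the prior vanishes on the boundary. It gives $V(Q)=\mathbb E[(\tilde w-w(u))^TQH^\dagger S]$. By the Cauchy–Schwarz inequality,

$$V(Q)^2\le\mathbb E\|\tilde w-w(u)\|_Q^2\cdot\Big[(1+C\delta)V(Q)+\frac{\pi^2}{\delta^2}\operatorname{tr}\big(Q(H^\dagger)^2\big)\Big].$$

By (4),

$$\operatorname{tr}\big(Q(H^\dagger)^2\big)\le\lambda_{\max}(QH^\dagger)\operatorname{tr}(H^\dagger)\le C\lambda_{\max}(QA^\dagger)\,\tau\le C\varepsilon V(Q).$$

Therefore $\mathfrak M(Q)\ge V(Q)/(1+C\delta+C\varepsilon/\delta^2)$. Taking $\delta=\min\{\varepsilon^{1/3},B/2\}$ proves part (a).

### A.2 Upper bound

Put $\theta_i=\langle x_i,w^*\rangle$, $J_i=J(\theta_i)$ and $H=\mathcal I(w^*)$. Let $\tilde X$ have rows $\tilde x_i^T=\sqrt{J_i}\,x_i^T$, so that $H=\tilde X^T\tilde X$. The matrix $\Pi=\tilde XH^\dagger\tilde X^T$ is an orthogonal projection of rank $d-1$. Its diagonal entries $h_i=\Pi_{ii}=\sum_j\Pi_{ij}^2\le1$ are the leverage scores. Define

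$$\xi_i=-\frac{y_i\rho'(y_i\theta_i)}{\sqrt{J_i}},\qquad\eta_i=\frac{\rho''(y_i\theta_i)}{J_i}-1.$$

The pairs $(\xi_i,\eta_i)$ are independent, centered and bounded by $C$, and $\mathbb E\xi_i^2=1$. Let

$$Z=H^\dagger\tilde X^T\xi,\qquad z=\tilde XZ=\Pi\xi.$$

We need two lemmas, proved at the end of this section.

**Lemma 5.** $\sum_ih_i^2\le\min\{4\Gamma\operatorname{tr}(H^\dagger),\ d\}$.

**Lemma 6.** $\mathbb E\sum_iz_i^4+\mathbb E\|\Pi(\eta\circ z)\|_2^2\le C\sum_ih_i^2$.

Expand each term of $\nabla\mathcal L$ around $\theta_i$. Because $\rho''$ is Lipschitz on all of $\mathbb R$,

$$\nabla\mathcal L(w^*+Z)=\tilde X^T(-\xi+z+\eta\circ z+q),\qquad|q_i|\le Cz_i^2.$$

The first two terms cancel, since $\tilde X^T\Pi=\tilde X^T$.

Let $R=\hat w-w^*-Z$. All gradients of $\mathcal L$ are orthogonal to $\mathbf 1$, so $\nabla\mathcal L(\hat w)=0$. Also $\nabla^2\mathcal L\succeq\gamma A\succeq(\gamma/\Gamma)H$ everywhere. Consequently

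$$\frac\gamma\Gamma\|R\|_H^2\le\big\langle\nabla\mathcal L(\hat w)-\nabla\mathcal L(w^*+Z),R\big\rangle=-\big\langle\Pi(\eta\circ z+q),\tilde XR\big\rangle.$$

Since $\|\tilde XR\|_2=\|R\|_H$, we obtain $\|R\|_H\le C(\|\Pi(\eta\circ z)\|_2+\|q\|_2)$. The two lemmas and (4) now give

$$\mathbb E\|R\|_A^2\le C\min\{\tau,d\}.\tag{5}$$

It follows that

$$\mathbb E\|R\|_Q^2\le C\lambda_{\max}(QA^\dagger)\,\tau=C\varepsilon\operatorname{tr}(QA^\dagger)\le C\varepsilon\operatorname{tr}(QH^\dagger).\tag{6}$$

The vector $Z$ is centered with covariance $H^\dagger$, so $\mathbb E\|Z\|_Q^2=\operatorname{tr}(QH^\dagger)$. Minkowski's inequality and (6) prove part (b). Using the other term of the minimum in (5), we also get

$$\mathbb E\|\hat w-w^*\|_2^2\le C(\tau+d/\lambda)\le Cd/\lambda.\tag{7}$$

**Proof of Lemma 5.** First, $\sum_ih_i^2\le\sum_ih_i=d-1$. Next, let $\mu_2\le\dots\le\mu_d$ be the positive eigenvalues of $H$, with orthonormal eigenvectors $v_j$. Put $a_{ij}=\langle\tilde x_i,v_j\rangle^2/\mu_j$. Then

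$$h_i=\sum_ja_{ij},\qquad\sum_ia_{ij}=1,\qquad\sum_{l\ge j}a_{il}\le\frac{\|\tilde x_i\|_2^2}{\mu_j}\le\frac{2\Gamma}{\mu_j}.$$

Therefore

$$\sum_ih_i^2\le2\sum_i\sum_ja_{ij}\sum_{l\ge j}a_{il}\le4\Gamma\sum_j\frac1{\mu_j}.\qquad\blacksquare$$

**Proof of Lemma 6.** Independence and boundedness give $\mathbb Ez_i^4\le C(\sum_j\Pi_{ij}^2)^2=Ch_i^2$.

For the second term, put $s_i=\mathbb E\eta_i^2$ and $m_i=\mathbb E\eta_i\xi_i$. Then

$$\mathbb E[\eta_i\eta_j\xi_k\xi_l]=s_i\delta_{ij}\delta_{kl}+m_im_j(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+\kappa_i1\{i=j=k=l\},$$

where $s_i$, $m_i$ and the fourth cumulants $\kappa_i$ are bounded by $C$. Multiplying by $\Pi_{ij}\Pi_{ik}\Pi_{jl}$ and summing gives

$$\mathbb E\|\Pi(\eta\circ z)\|_2^2=\sum_is_ih_i^2+\|\Pi(m\circ h)\|_2^2+\sum_{i,j}m_im_j\Pi_{ij}^3+\sum_i\kappa_ih_i^3.$$

The first, second and fourth terms are at most $C\sum_ih_i^2$. For the third, use $|\Pi_{ij}|\le(h_i+h_j)/2$ to get $\sum_{i,j}|\Pi_{ij}|^3\le\sum_ih_i\sum_j\Pi_{ij}^2=\sum_ih_i^2$. $\blacksquare$

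## Appendix B. Proof of Theorem 3

### B.1 Two preliminary bounds

Recall that $d\tau$ is the sum of the effective resistances over all pairs of vertices, where each edge has conductance $k$. Two vertices in the same clique have resistance at most $2/(kN)$. Two vertices in different cliques are joined by $M$ edge-disjoint paths of length at most $\ell+2$, so their resistance is at most $(\ell+2)/(kM)$. There are at most $M\ell d$ other pairs, each at distance at most $\ell+2$. Hence

$$\tau\le\frac{\ell+2}k\Big(\frac d{2M}+M\ell\Big).\tag{8}$$

Both parts of the theorem use two priors of the following form. Under prior $b\in\{0,1\}$, all items of $U$ have score $\theta_b$ and all items of $U'$ have score $0$. The vectors of interior scores of the $M$ paths are independent and identically distributed. All scores lie in $[-B/2,B/2]$, so centering gives a vector in $\mathcal W_B$ without changing the law of the data. Comparisons within a clique are fair coin flips under both priors.

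Let $p_b$ be the marginal law of the outcomes on one path, and put $\omega=\sum\min\{p_0^{\otimes M},p_1^{\otimes M}\}$. Let $\Delta(w)$ be the mean of $w$ on $U$ minus its mean on $U'$. Under prior $b$ we have $\|\tilde w-w\|_2^2\ge\frac N2(\Delta(\tilde w)-\theta_b)^2$. Average the two Bayes risks and use $(x-\theta_0)^2+(x-\theta_1)^2\ge(\theta_1-\theta_0)^2/2$. This gives

$$\mathfrak M\ge\tfrac18N(\theta_1-\theta_0)^2\,\omega.\tag{9}$$

### B.2 The Thurstone model

**The risk.** Suppose that $U$ has score $\theta\ne0$ and a middle item has score $t$. Its two win counts are independent binomials with success probabilities $\Phi(t-\theta)$ and $\Phi(t)$. As functions of $t$, the $(k+1)^2$ outcome probabilities span the same space as

$$f_{ij}(t)=\Phi(t-\theta)^i\,\Phi(t)^j,\qquad0\le i,j\le k.$$

As $t\to-\infty$,

$$\log f_{ij}(t)=-(i+j)t^2/2+i\theta t+O(\log|t|).$$

The ratio of any two distinct $f_{ij}$ thus tends to $0$ or $\infty$. These functions are therefore linearly independent on $\mathbb R$, and by analyticity also on $[-B/2,B/2]$.

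Take $\theta_0=B/4$. Given $(k+1)^2$ points of $[-B/2,B/2]$, let $T(\theta)$ be the square matrix whose columns are the outcome laws at those points. By linear independence, the points can be chosen so that $T(\theta_0)$ is invertible. Let $\pi_0$ be uniform on them, and put

$$\pi_1=T(\theta_1)^{-1}T(\theta_0)\pi_0.$$

By continuity, $\pi_1$ is well defined and positive for some $\theta_1\in(B/4,B/2)$ depending only on $k$ and $B$. Its entries sum to one, because the columns of both matrices do. With these priors $p_0=p_1$, so (9) gives $\mathfrak M\ge c_kd$.

**The spectrum.** Since $d\le3N\le3M^2$, (8) gives $\tau\le14M/k$. The test vector $\mathbf 1_U-\mathbf 1_{U'}$ gives $\lambda\le kM/N$.

For the lower bound on $\lambda$, take $v\in\mathbb R^d$ with clique means $\alpha,\alpha'$, and put $E=v^TAv/k$. The squared deviations from the clique means sum to $1/N$ times the contribution of the clique edges to $E$. Write $\alpha-\alpha'$ as a sum of four differences along each path, square, and sum over paths. This gives $M(\alpha-\alpha')^2\le4E$. In the same way, the squared deviations of the middle items from $\alpha$ sum to at most $2E$. Hence

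$$\|Pv\|_2^2\le\|v-\alpha\mathbf 1\|_2^2\le\frac EN+\frac{4NE}M+2E\le\frac{7N}ME,$$

so $\lambda\ge kM/(7N)$. These bounds give $\tau(1+1/\lambda)\le Cd$. Together with (3), this proves part (a).

### B.3 The BTL model

Let the scores along a path be $t_0,\dots,t_\ell$, with $t_\ell=0$, and write $t=(t_1,\dots,t_{\ell-1})$. Let $y_j\in\{0,\dots,k\}$ count the wins of vertex $j-1$ over vertex $j$, and put $s_j=y_{j+1}-y_j$. The likelihood is

$$\mathbb P(y\mid t_0,t)=\beta(y)\,\frac{\exp(t_0y_1+\langle t,s\rangle)}{Z(t_0,t)},\tag{10}$$

where $\beta$ is the law of $\ell$ independent $\mathrm{Bin}(k,1/2)$ variables and $Z$ is a normalizer. We will show that $y_1$ is nearly a function of $s$, so that a change of prior on $t$ can imitate a change of $t_0$.

**Recovering $y_1$ from $s$.** Let $\bar y$ be the mean of the $y_j$. Then $y_1-\bar y+k/2$ is an affine function of $s$. For $s\in\{-k,\dots,k\}^{\ell-1}$, let $f(s)$ be a point of $\{0,\dots,k\}$ nearest to the value of this function. We have $f(s)=y_1$ whenever $|\bar y-k/2|<1/2$. By Hoeffding's inequality,

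$$\beta\{f(s)\ne y_1\}\le2e^{-\ell/(2k)}.\tag{11}$$

**Dual functions.** Put $a=\min\{B,1\}/(2k^2)$, and let $\mu$ be uniform on $\{aj/k:\ j=-k,\dots,k\}$. For integers $|i|\le k$, the function $\varphi(i)=\int e^{ix}\,d\mu(x)$ (a real exponential) satisfies

$$1\le\varphi(i)\le\cosh(ak)\le e^{1/(4k)}.\tag{12}$$

The $2k+1$ nodes $e^x$, for $x\in\operatorname{supp}\mu$, lie in $[1/2,2]$ and are at least $a/(2k)$ apart. Their Lagrange basis polynomials $\Lambda_x(\zeta)$ therefore have coefficients bounded by $(6k/a)^{2k}$. For $|j|\le k$, define

$$g_j(x)=(2k+1)\,\varphi(j)\,e^{kx}\,[\zeta^{j+k}]\Lambda_x(\zeta),$$

where the brackets extract a coefficient. Comparing coefficients in $\zeta^{i+k}=\sum_xe^{(i+k)x}\Lambda_x(\zeta)$ gives, for $|i|,|j|\le k$,

$$\int g_j(x)e^{ix}\,d\mu(x)=\varphi(j)\,\delta_{ij}.\tag{13}$$

Moreover $\sum_j|g_j(x)|\le K:=(2k)^{C_0k}$ for a constant $C_0$. We take $C_0$ large enough that $K\ge\max\{2k,2/B\}$.

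**The priors.** Put $\theta=K^{-\ell}$ and

$$\psi(t)=1+\sum_{s'\in\{-k,\dots,k\}^{\ell-1}}\big(e^{\theta f(s')}-1\big)\prod_{j=1}^{\ell-1}g_{s'_j}(t_j).$$

Then $|\psi-1|\le2k\theta K^{\ell-1}\le1$, so $\psi\ge0$.

Under prior 1, take $\theta_1=\theta$ and give $t$ a density proportional to $Z(\theta,t)$ with respect to $\mu^{\otimes(\ell-1)}$. Under prior 0, take $\theta_0=0$ and a density proportional to $\psi(t)Z(0,t)$. By (10) and (13), $p_b$ is proportional to $W_b$, where

$$W_1(y)=\beta(y)\,e^{\theta y_1}\prod_j\varphi(s_j),\qquad W_0(y)=\beta(y)\,e^{\theta f(s)}\prod_j\varphi(s_j).$$

These weights agree outside the event in (11), and $\sum_yW_1(y)\ge1$. Using (11), (12) and $e^{k\theta/2}-1\le k\theta$, we get

$$\|\sqrt{p_1}-\sqrt{p_0}\|_2^2\le4\|\sqrt{W_1}-\sqrt{W_0}\|_2^2\le8k^2\theta^2e^{-\ell/(4k)}=:1/M_0.$$

Here $M_0\ge1$, because $\theta\le(2k)^{-2}$.

**The graph.** Take $M=\lfloor M_0\rfloor$ and $N=\ell M^2$. The Hellinger affinity of the two product laws is at least $(1-\frac1{2M})^M\ge\frac12$. By Le Cam's inequality, $\omega$ is at least half the squared affinity, so $\omega\ge1/8$. Thus (9) gives $\mathfrak M\ge N\theta^2/64$.

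Since $d\le3N$, (8) gives $\tau\le5\ell N/(kM)$. Therefore

$$\frac{\mathfrak M}\tau\ge\frac{kM\theta^2}{320\,\ell}\ge\frac{e^{\ell/(4k)}}{5120\,k\ell}\ge e^{\ell/(8k)}$$

once $\ell\ge Ck\log(2k)$. Finally, $\log d\le\log(3\ell M_0^2)\le C\ell k\log(2k)$. $\blacksquare$

## Appendix C. Proof of Theorem 4

### C.1 Simulating one model from the other

Put $b=2B$. A *$p$-coin* is a Bernoulli variable with mean $p$.

**Lemma 7.** *There is an integer $D$, depending only on $F$ and $B$, with the following property. Without knowing $\theta\in[-b,b]$, one can convert a stream of independent $F(\theta)$-coins into a stream of independent $N(\theta,1)$ variables, and conversely. In either direction, the first $m$ outputs use more than $Dm$ inputs with probability at most $e^{-m}$.*

**Proof.** Call a simulation *fast* if the number of inputs it uses has an exponential tail, uniformly in the unknown parameter. Nacu and Peres (2005, Theorem 2 and Proposition 21) prove the following. If $I\subset(0,1)$ is a closed interval and $f:I\to(0,1)$ is real analytic, then there is a fast exact simulation of an $f(p)$-coin from $p$-coins, for $p\in I$.

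A composition of fast simulations is fast. Indeed, suppose that the outer one makes $T$ calls and that call $i$ uses $T_i$ inputs. Then

$$\mathbb P\Big[\sum_{i\le T}T_i>m\Big]\le\mathbb P[T>cm]+\mathbb P\Big[\sum_{i\le cm}T_i>m\Big],$$

and for small $c$ both terms decay exponentially in $m$.

The sign of an $N(\theta,1)$ variable is a $\Phi(\theta)$-coin. Applying the cited theorem to $F\circ\Phi^{-1}$ gives a fast simulation of an $F(\theta)$-coin.

For the other direction, $J\ge\gamma$ implies that $F'$ does not vanish, so $F^{-1}$ is analytic on $F([-b,b])$. We can therefore simulate coins with mean $q=(2b-\theta)/(4b)$ by a fast procedure. Now repeat the following until a value is accepted.

1. Draw $z$ with density proportional to $e^{-z^2/2+2b|z|}$.
2. Toss a $\mathrm{Poisson}(4b|z|)$ number of $q$-coins.
3. If $z\ge0$, accept when no coin shows heads. If $z<0$, accept when no coin shows tails.

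Given $z$, the acceptance probability is $e^{z\theta-2b|z|}$. The accepted value has density proportional to $e^{-z^2/2+z\theta}$, so it is exactly $N(\theta,1)$. The acceptance probability of a round is bounded below uniformly in $\theta$, and the number of tosses in a round has an exponential tail. By the displayed inequality, this simulation is fast.

Successive runs of either simulation are independent. The claim for $m$ outputs follows from Chernoff's bound when $D$ is large enough. $\blacksquare$

### C.2 Properties of the cardinal risk

For a connected weighted Laplacian $A$, let $\mathfrak G(A)$ be the minimax risk over $\mathcal W_B$ given one observation from $N(w,A^\dagger)$. By sufficiency, $\mathfrak M_{\rm card}=\mathfrak G(A)$. Clearly $\mathfrak G(A)\le\tau$. Projection onto $\mathcal W_B$ does not increase the loss, so we assume that all estimators take values in $\mathcal W_B$. Their loss on $\mathcal W_B$ is then at most $4B^2d$. We use three facts.

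**Comparison.** If $A_1\preceq sA_2$ and $s\ge1$, then

$$\mathfrak G(A_2)\le s\,\mathfrak G(A_1).\tag{14}$$

To see this, add independent noise to turn $N(w,A_2^\dagger)$ into $N(w,sA_1^\dagger)$. Divide by $\sqrt s$, estimate $w/\sqrt s\in\mathcal W_B$, and rescale.

**A one-dimensional bound.** Restrict $w$ to $\{tv:|t|\le B\}$, where $v$ is a unit eigenvector of $A$ with eigenvalue $\lambda$. The van Trees inequality with the prior of Appendix A.1 gives

$$\mathfrak G(A)\ge(\lambda+\pi^2/B^2)^{-1}.\tag{15}$$

**A trace bound.** We claim that

$$\mathfrak G(A)\ge\frac{c\,\tau}{1+r\log d}.\tag{16}$$

Under the prior $w\sim N(0,A^\dagger)$, the Bayes risk is $\tau/2$. When $w\notin\mathcal W_B$, the loss is at most $4d\|w\|_\infty^2$. Hence

$$\frac\tau2\le\mathfrak G(A)+4d\sum_j\mathbb E\big[w_j^2\,1\{|w_j|>B\}\big]\le\mathfrak G(A)+Cd\,\tau\,e^{-B^2/(4r)}.$$

So $\mathfrak G(A)\ge\tau/4$ whenever $r\log d\le c_0$, for a small constant $c_0$. In general, apply this to $sA$ with $s=1+r\log d/c_0$, and use $\mathfrak G(A)\ge\mathfrak G(sA)$. This proves (16).

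### C.3 Comparison of the two risks

Let $k_e$ be the number of comparisons of a compared pair $e$. Put

$$k_*=\max\Big\{\min_ek_e,\ \frac\lambda{2d}\Big\},\qquad\delta=4B^2d^3e^{-k_*/(2D)}.$$

By (15), $\mathfrak G(A)\ge c/(dk_*)$. If the constant in the hypothesis $\min_ek_e\ge C\log d$ is large enough, then $k_*\ge D$ and

$$\delta\le\mathfrak G(A)/(4D).\tag{17}$$

The complete graph has Laplacian $dP$. Hence any graph whose edge weights are at most $\lambda/(2d)$ has Laplacian at most $\lambda P/2\preceq A/2$.

**Upper bound.** Discard the pairs with $k_e<\lambda/(2d)$. The remaining pairs have $k_e\ge k_*$, and their Laplacian is at least $A/2$. From each, use Lemma 7 to generate $\lfloor k_e/D\rfloor\ge k_e/(2D)$ cardinal observations. The resulting cardinal design has Laplacian at least $A/(4D)$.

With unlimited streams of comparisons, these observations would have exactly the cardinal law. The available comparisons suffice except with probability at most $d^2e^{-k_*/(2D)}$. In that event output zero, and otherwise apply a minimax cardinal estimator. By (14) and (17),

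$$\mathfrak M\le4D\,\mathfrak G(A)+\delta\le C\,\mathfrak G(A).$$

**Lower bound.** For each compared pair, put $m_e=k_e+\lfloor\lambda/(2d)\rfloor\ge k_*$. Consider the cardinal design with $Dm_e$ observations of pair $e$. Its Laplacian $A'$ satisfies $A'\preceq2DA$.

By Lemma 7, these observations generate at least $k_e$ ordinal outcomes for every $e$, except with probability at most $d^2e^{-k_*}$. Thus $\mathfrak G(A')\le\mathfrak M+\delta$. By (14) and (17),

$$\mathfrak G(A)\le2D\,\mathfrak G(A')\le2D\,\mathfrak M+\tfrac12\mathfrak G(A).$$

This proves $\mathfrak M\asymp\mathfrak M_{\rm card}$. The remaining claims follow from (16) and $\mathfrak G(A)\le\tau$. $\blacksquare$
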